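# Annotated Expansions by Witness Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bacchus, Boutilier and Grove gave an algorithm that turns a finite-state decision process, rewarded through finitely many formulas of past temporal logic, into an equivalent Markov decision process (MDP). We give a short, self-contained proof of their correctness theorem. The proof names each generated state by a trajectory that satisfies its label. Each entailment test made by the algorithm then reduces to evaluating a formula on that trajectory, and one chain of equivalences shows that the next label exists, is unique and is correct. The argument covers every finite choice of label sets that the algorithm permits. It also covers the optional minimization phase, understood as merging states that agree on base state, reward and successors.

## 1 Introduction

An agent is often rewarded for what it has done over time: answering a request promptly, say, or reaching a goal for the first time. Dynamic programming, however, needs rewards that are functions of the current state. Bacchus, Boutilier and Grove [BBG96] reconcile the two by writing rewards in a temporal logic of the past and labeling states with formulas that record the relevant history. Their main result, Theorem 4.9, says that their labeling algorithm produces an MDP equivalent to the original process.

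That paper outlines a proof without giving the details. The outline introduces *sound annotations* and annotations that *determine rewards*, asserts that the two properties together imply equivalence, and leaves them to be verified for the algorithm. A complete proof must also show that the algorithm can run at all. It chooses each new label by an entailment test, so some label must pass that test, and no other.

Later work treats particular labelings or different constructions. Thiébaux *et al.* [TGS+06] review the two labelings proposed in [BBG96], and explain that a label lists formulas true of the path leading to it. Havelund and Roşu [HR02] use such bookkeeping for runtime monitoring. De Giacomo, Favorito and Fuggitti [DFF22] prove a subformula-based version correct, using a structural induction for one-state trajectories and then a double induction on length and structure. Brafman, De Giacomo and Patrizi [BDP17] give a brief equivalence proof for a product with automata. It concerns a different MDP, and relies on a separate translation from formulas to deterministic automata.

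We prove the original theorem for arbitrary admissible label sets, with no intermediate classes of annotations, no automaton construction and no nested induction. We begin by writing down the state $[T]$ that a trajectory $T$ ought to reach, and show that the algorithm's only possible move from $[T]$ on seeing $s'$ is to $[Ts']$. This one fact does the work of separate arguments for consistency, existence, uniqueness and soundness of labels.

The ingredients are not new. The algorithm and the regression operator come from [BBG96]. Treating states as classes of histories is the Myhill–Nerode idea [HU79], and [Has26] is a recent use of it for decision processes. Our contribution is only the shorter argument.

Section 2 sets out the model and verifies regression. Section 3 states the algorithm, proves the theorem, and draws the consequences for particular label sets and for optimal policies.

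## 2 Rewards that Depend on History

### 2.1 Decision Processes

Fix a finite set $\mathbf P$ of propositions, a set of states $S\subseteq 2^{\mathbf P}$, a finite nonempty set of actions $A$, and transition distributions $\Pr(s,a,\cdot)$ on $S$. Write $s\to s'$ if $\Pr(s,a,s')>0$ for some $a$.

A *trajectory* is a nonempty sequence $T=\langle s_0,\dots,s_n\rangle$ of valuations over $\mathbf P$. We write $T(i)$ for $\langle s_0,\dots,s_i\rangle$, and $Ts$ for $T$ with $s$ appended. The trajectory is *feasible* if its entries lie in $S$ and $s_i\to s_{i+1}$ for all $i<n$.

In an MDP the reward is a function of the state. In a *decision process with non-Markovian reward* (NMRDP) it is a function of the trajectory so far.

### 2.2 Past Formulas and Regression

Formulas of the logic PLTL are built from $\mathbf P$ using the Boolean connectives, including $\top$ and $\bot$, and four temporal operators. The connectives have their usual meaning. For $T=\langle s_0,\dots,s_n\rangle$:

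- $T\models P$ iff $P\in s_n$.
- $T\models\ominus\phi$ iff $n>0$ and $T(n-1)\models\phi$.
- $T\models\phi\,\mathsf S\,\psi$ iff, for some $i\le n$, $T(i)\models\psi$ and $T(j)\models\phi$ whenever $i<j\le n$.
- $T\models\Diamond\phi$ iff $T(i)\models\phi$ for some $i\le n$.
- $T\models\boxminus\phi$ iff $T(i)\models\phi$ for all $i\le n$.

For formulas $f$ and $\psi$, we write $f\models\psi$ if every trajectory satisfying $f$ satisfies $\psi$. We say that $f$ *determines* $\psi$ if $f\models\psi$ or $f\models\neg\psi$. A formula that determines several others also determines their Boolean combinations.

The *regression* $\mathrm{Regr}(\phi,s)$ is defined recursively. It commutes with the Boolean connectives, and it sends a proposition $P$ to $\top$ if $P\in s$ and to $\bot$ otherwise. For the temporal operators,

$$
\begin{aligned}
\mathrm{Regr}(\ominus\phi,s)&=\phi,\\
\mathrm{Regr}(\phi\,\mathsf S\,\psi,s)&=\mathrm{Regr}(\psi,s)\vee\big(\mathrm{Regr}(\phi,s)\wedge(\phi\,\mathsf S\,\psi)\big),\\
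\mathrm{Regr}(\Diamond\phi,s)&=\mathrm{Regr}(\phi,s)\vee\Diamond\phi,\\
\mathrm{Regr}(\boxminus\phi,s)&=\mathrm{Regr}(\phi,s)\wedge\boxminus\phi.
\end{aligned}
$$

**Lemma 2.1** *For all $T$, $s$ and $\phi$, we have $Ts\models\phi$ iff $T\models\mathrm{Regr}(\phi,s)$.*

*Proof.* Use induction on $\phi$. Propositions, connectives and $\ominus$ are immediate from the semantics. For the other operators, separate the last position of $Ts$ from the earlier ones:

- $Ts\models\phi\,\mathsf S\,\psi$ iff either $Ts\models\psi$, or both $Ts\models\phi$ and $T\models\phi\,\mathsf S\,\psi$.
- $Ts\models\Diamond\phi$ iff $Ts\models\phi$ or $T\models\Diamond\phi$.
- $Ts\models\boxminus\phi$ iff $Ts\models\phi$ and $T\models\boxminus\phi$.

Now apply the induction hypothesis to $\phi$ and $\psi$. ∎

### 2.3 Reward Formulas

A *temporally extended reward function* (TERF) is given by a finite set $\Phi=\{\phi_1,\dots,\phi_m\}$ of PLTL formulas and real numbers $r_1,\dots,r_m$. Its value on a trajectory is

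$$R(T)=\sum_{i\,:\,T\models\phi_i}r_i .$$

From now on $G_S=(S,A,R)$ is an NMRDP with such a reward.

## 3 From NMRDPs to MDPs

### 3.1 Expansions

The required notion of equivalence is Definition 4.1 of [BBG96].

**Definition 3.1** *An MDP $G_{ES}=(ES,A,R_{ES})$ is an* expansion *of $G_S$ if there are maps $\tau:ES\to S$ and $\sigma:S\to ES$ with the following properties.*

1. *$\tau(\sigma(s))=s$ for every $s\in S$.*
2. *Whenever $\tau(es)=s$ and $\Pr(s,a,s')=p>0$, exactly one $es'$ satisfies both $\tau(es')=s'$ and $\Pr(es,a,es')=p$.*
3. *If $T=\langle s_0,\dots,s_n\rangle$ and $\langle es_0,\dots,es_n\rangle$ are feasible in their respective processes, $es_0=\sigma(s_0)$, and $\tau(es_i)=s_i$ for all $i$, then $R_{ES}(es_n)=R(T)$.*

We call $\tau(es)$ the *base state* of $es$, and say that $es$ lies *over* it.

### 3.2 The Algorithm and its Correctness

An *atom* over a finite set of formulas is a conjunction that takes, in a fixed order, either each member or its negation. Every trajectory satisfies exactly one atom over the set. The algorithm builds pairs $s\circ f$, where $s$ is the base state and the label $f$ is an atom over a *label set* $ls(s)$. Figure 1 restates it.

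---

**Phase I.** Choose finite sets of formulas $ls(s)$, for $s\in S$, such that every atom over $ls(s)$ determines

- each $\phi_i\in\Phi$, and
- each $\mathrm{Regr}(\phi,s')$ with $s\to s'$ and $\phi\in ls(s')$.

**Phase II.**

1. For each $s\in S$, put $s\circ f$ in $ES$, where $f$ is the atom over $ls(s)$ true of $\langle s\rangle$.
2. Process each $s\circ f\in ES$ once, including states added along the way. For each $s'$ with $s\to s'$:
   - find an atom $f'$ over $ls(s')$ such that $f\models\mathrm{Regr}(f',s')$;
   - put $s'\circ f'$ in $ES$ if it is not already there;
   - set $\Pr(s\circ f,a,s'\circ f')=\Pr(s,a,s')$ for every $a$.
3. Set $R_{ES}(s\circ f)=\sum_{i\,:\,f\models\phi_i}r_i$.
4. Give all remaining transitions probability $0$.

**Phase III (optional).** Take an equivalence relation on $ES$ under which equivalent states have the same base state, the same reward, and equivalent successors over each $s'$. Merge each class into one state, which inherits its members' base state, reward and transitions.

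**Figure 1:** The Expansion Algorithm of [BBG96].

---

In [BBG96], Phase III is described only as a variant of automaton minimization. Such a procedure computes the coarsest relation of the kind in Figure 1. We allow any such relation, so omitting the phase is the case of equality.

Step 2 is the delicate one. An unsatisfiable $f$ would accept every $f'$, while too weak an $f$ would accept none. We handle both dangers by keeping in hand a trajectory that satisfies $f$. For a feasible $T$ ending in $s$, define

$$[T]=s\circ f,\qquad\text{where $f$ is the atom over $ls(s)$ true of $T$.}$$

This definition refers only to the label sets, and not to the run of Phase II.

**Lemma 3.2** *Let $T$ be feasible and $[T]=s\circ f$. Applied to $[T]$, Step 3 gives the reward $R(T)$. For each $s'$ with $s\to s'$, the search in Step 2 has exactly one solution, and the resulting state is $[Ts']$.*

*Proof.* For any $\psi$ that $f$ determines,

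$$f\models\psi\iff T\models\psi. \tag{1}$$

Indeed $T\models f$, so $\psi$ is true of $T$ if $f\models\psi$, and false of $T$ if $f\models\neg\psi$.

By Phase I, (1) applies to each $\phi_i$, which gives the reward. It also applies to $\mathrm{Regr}(f',s')$ for every atom $f'$ over $ls(s')$, because this is a Boolean combination of the formulas $\mathrm{Regr}(\phi,s')$ with $\phi\in ls(s')$. Using Lemma 2.1, we get

$$f\models\mathrm{Regr}(f',s')\iff T\models\mathrm{Regr}(f',s')\iff Ts'\models f' .$$

Exactly one atom satisfies the last condition, namely the label of $[Ts']$. ∎

**Theorem 3.3** ([BBG96], Theorem 4.9) *Let $G_S$ be a finite-state NMRDP whose reward is a TERF. For every choice of label sets allowed by Phase I, and with or without Phase III, the algorithm of Figure 1 halts and constructs an MDP that is an expansion of $G_S$.*

*Proof.* Step 1 inserts the states $[\langle s\rangle]$. By Lemma 3.2, processing $[T]$ succeeds and inserts only states $[Ts']$ with $s\to s'$, where $s$ is the last state of $T$. So every state ever inserted is $[T]$ for some feasible $T$, and no search fails. There are finitely many pairs $s\circ f$, so Phase II halts. The lemma also describes the output completely:

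> $(\ast)$ If $T$ is feasible and ends in $s$, then the state $[T]$ of $ES$ lies over $s$ and has reward $R(T)$. Action $a$ takes it to $[Ts']$ with probability $\Pr(s,a,s')$, for each $s'$ with $s\to s'$, and takes it nowhere else.

In particular, the output is an MDP. Phase III respects base states, rewards and successors, so $(\ast)$ remains true afterwards if $[T]$ is read as its class.

Let $\tau$ give the base state, and put $\sigma(s)=[\langle s\rangle]$. Clause 1 of Definition 3.1 is immediate. Clause 2 holds because, by $(\ast)$, the only successor of $[T]$ over $s'$ is $[Ts']$, and it is reached with the required probability. In clause 3 we have $es_0=[T(0)]$, and $es_i=[T(i)]$ forces $es_{i+1}=[T(i+1)]$ by the same uniqueness. Hence $es_n=[T]$, whose reward is $R(T)$. ∎

### 3.3 Label Sets and Policies

Theorem 3.3 applies to whatever Phase I supplies. We check that it covers both implementations proposed in [BBG96], which also shows that Phase I can always be carried out.

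The first implementation takes every $ls(s)$ to be the set of all subformulas of members of $\Phi$. The second starts from $ls(s)=\Phi$. It then repeatedly adds to $ls(s)$ a formula $\mathrm{Regr}(\phi,s')$, with $s\to s'$ and $\phi\in ls(s')$, provided no equivalent formula is already there.

**Proposition 3.4** *Both implementations halt and satisfy the conditions of Phase I.*

*Proof.* Let $B$ be the set of Boolean combinations of subformulas of members of $\Phi$. The regression rules map $B$ into itself. An atom over all the subformulas determines every member of $B$, which settles the first implementation.

The second stays within $B$, which is finite up to logical equivalence, so it halts. At that point each formula that an atom over $ls(s)$ must determine is equivalent to a member of $ls(s)$, and so is determined. ∎

Finally, $(\ast)$ gives the transfer of optimal policies that motivates the construction. The value of a policy is its expected total reward, discounted by a factor $0<\beta<1$. We use the standard fact that a discounted MDP with finitely many states and actions has a stationary deterministic policy that is optimal, from every state, among all history-dependent policies [Put94, Chapter 6].

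**Corollary 3.5** *If $\pi'$ is such a policy for $G_{ES}$, then $\pi(T)=\pi'([T])$ is an optimal policy for $G_S$.*

*Proof.* By $(\ast)$, the map $T\mapsto\langle[T(0)],\dots,[T]\rangle$ is a bijection from feasible trajectories of $G_S$ starting at $s$ to those of $G_{ES}$ starting at $\sigma(s)$. It preserves rewards, and it preserves transition probabilities under every action. It therefore matches the history-dependent policies of the two processes and preserves their values. Under this matching, $\pi$ corresponds to $\pi'$. ∎

## 4 Concluding Remarks

The correctness of the Expansion Algorithm comes down to equivalence (1): for a formula that the label determines, a single trajectory satisfying the label decides entailment. The temporal operators enter the proof of Theorem 3.3 only through Lemma 2.1. The same proof therefore works for any language of trajectory properties that has the Boolean connectives and a regression operator satisfying that lemma, provided finite label sets meeting Phase I are given.

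We make no claim that the resulting MDP is minimal, which is not part of the theorem. Gretton, Price and Thiébaux [GPT03] observed that the second implementation of Phase I need not give a minimal MDP when there are several reward formulas. This does not affect its correctness.
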